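# Stochastic Beam Summing Competes with Every Online Pruning Rule on Model-Generated Text

Claude

*Autonomous unpublished manuscript*

## Abstract

A transduced language model assigns a target string the total probability of the source strings that map to it. Beam summing estimates this total from a pruned pool of source prefixes. Sampling the survivors without replacement makes the estimate unbiased, but leaves open whether a better rule would be far more accurate. We answer this for every source model and every transducer, on targets drawn from the transduced model.

A *rival* is any rule that reads the target from left to right and never raises a weight in expectation. It may know the source model completely. Suppose it keeps $B$ prefixes per next-symbol distribution, and targets have length $T$. We prove that weight-proportional sampling with $M=TB/\epsilon^2$ particles, drawn independently or pivotally, loses at most $\epsilon$ more of the probability mass than the rival.

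For per-symbol surprisal, the factor $T$ disappears if the source string that generated the target is kept in the beam. The bias per symbol then exceeds that of any unbiased rival, guided in the same way, by at most $B/M$. Both rates are optimal up to constants among all black-box algorithms. As applications, we obtain guarantees with no mixing assumption for low-rank sources and for all stationary sources under letter-to-letter maps.

## 1 Introduction

A pretrained language model often produces strings in different units from those an application needs. A *transduced language model* (TLM) converts them by passing the model's output through a deterministic map (Snæbjarnarson et al., 2026a). The price is a marginalization, since exponentially or infinitely many source strings can share one target prefix. Beam summing approximates this sum by extending and pruning a pool of weighted source prefixes.

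Snæbjarnarson et al. (2026b) prune by sampling without replacement (SWOR), with inclusion probabilities proportional to weight. They ask for an estimator that is unbiased, has low variance, and has controllable cost. They prove unbiasedness and almost-sure halting, and they measure the tradeoff between variance and cost against a few baselines.

The space of possible rules is much larger than any set of baselines. A rule could use a learned twist, merge similar prefixes, or correlate its draws using the internal states of the source model. How much could the best such rule gain? A bound on the absolute error cannot settle this for arbitrary sources, because some sources defeat every small beam (§3.5). We therefore compare weight-proportional sampling directly with the best rule for the source at hand.

Our main result is an oracle inequality with leading constant one (Theorem 3.4). Take any rival that reads the target from left to right, does not raise weights in expectation, and keeps $B$ prefixes per next-symbol distribution. On length-$T$ targets drawn from the TLM, SWOR with $M$ particles satisfies

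$$
\text{mass lost by SWOR}\;\le\;\text{mass lost by the rival}+\tfrac12\sqrt{(1+B/M)^T-1}.
$$

Nothing is assumed about the source or the transducer. The rival may be designed for both, while SWOR only queries next-symbol probabilities. The draws must have pairwise nonpositive correlations, as independent and pivotal draws do.

Many applications need accurate surprisal at each position of a long text. When the source string behind the target is available, we can protect its prefixes from pruning. For a source string drawn from the model and any unbiased rival, this *guided* beam satisfies

$$
\text{surprisal bias per symbol of SWOR}\;\le\;\text{that of the rival}+B/M
$$

at every length. The bias also controls the average error of the individual surprisals (Theorem 3.5). No black-box algorithm improves either rate by more than a constant factor, even if it is biased and reads the whole target in advance (Theorem 3.6).

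These inequalities reduce the analysis of beam summing to an existence question. It suffices to describe one good rival, however impractical. In §4 we do this for low-rank sources and for stationary sources, without the mixing assumptions that are usual in particle filtering.

## 2 Background

We use the framework of Snæbjarnarson et al. (2026a,b). App. A lists the notation.

### 2.1 Language Models

A **language model** $p$ is a distribution over the finite strings $\mathcal X^*$ of a finite alphabet. We write $x\preceq z$ when $x$ is a prefix of $z$. For $X\sim p$, the **prefix probability** is $\vec p(x)=\Pr[x\preceq X]$. Prefixes and strings of probability zero are ignored throughout. A **query** returns the distribution of the next symbol, or of stopping, after a given prefix.

### 2.2 Transduced Language Models

Let $f$ map source strings to strings over a finite alphabet $\mathcal Y$. We score the first $T$ target symbols. We therefore truncate longer outputs and pad shorter ones with an end symbol in $\mathcal Y$, so that $f\colon\mathcal X^*\to\mathcal Y^T$. The map is **letter-to-letter** if, before this adjustment, it replaces each source symbol by one fixed target symbol.

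A source string $z$ **covers** a target prefix $u$ if $u\preceq f(z)$. Define

$$
Z(u)=\Pr[u\preceq f(X)],\qquad h_x(u)=\Pr[u\preceq f(X)\mid x\preceq X].
$$

Here $Z$ is the prefix probability of the TLM, and $h$ is its optimal twist. A **model-generated target** is $Y=f(X)$ with $X\sim p$.

A source prefix is **live** for $u$ if some extension covers $u$, and a **cylinder** for $u$ if all extensions do. A finite-state transducer makes these tests computable. Our proofs apply to any function $f$.

## 3 Competing with Every Online Pruning Rule

We seek a comparison with three properties:

1. it holds for every source and transducer;
2. it allows the rival to be tailored to both;
3. its overhead is the smallest possible for a black-box algorithm.

We define the rivals in §3.1 and the sampling rules in §3.2. The comparison follows in §§3.3–3.4, and its optimality in §3.5.

### 3.1 Beam Summing and Online Rules

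A run on $y\in\mathcal Y^T$ makes one **call** for each position $t$. The first call starts with a pool containing the empty prefix, of weight one. Call $t$ repeats the following steps until its pool is empty.

1. Set aside every pooled prefix that is a cylinder for $y_{\le t}$.
2. Consider each other pooled prefix $x$, with weight $w$. If $x$ itself covers $y_{\le t}$, set aside the finished string $x$ with weight $w\,p(x)/\vec p(x)$. Replace $x$ by its live children $xc$, with weights $w\,\vec p(xc)/\vec p(x)$.
3. Submit all these children to a **prune**, which changes their weights from $w(\cdot)$ to $\tilde w(\cdot)\ge0$. The children with positive new weight **survive** and form the next pool.

The prefixes set aside become the starting pool of the next call. Finished strings stay set aside for as long as they cover the target prefix. The estimate $\hat Z_t$ is the total weight set aside at the end of call $t$, and $\hat Z_0=1$.

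**Online rules.** An **online rule** specifies the prunes. In call $t$ it may use $p$, $f$, $y_{\le t}$, the history of the run, and fresh randomness. Every call must halt almost surely.

- The rule is **conservative** if $\mathbb E[\tilde w(x)\mid\text{history}]\le w(x)$ for every submitted child.
- It is **unbiased** if, in addition, equality holds whenever $h_x(y_{\le t})>0$.
- It is **exact** if it is unbiased and $\hat Z_T=Z(y)$ almost surely for every $y$.

Let $L_t$ be the set of prefixes that survive some prune of call $t$. The rule has **budget** $B$ if, after every history of the first $t-1$ calls,

$$
\sum_{b\in\mathcal Y}\mathbb E\bigl[\,|L_t|\;\big|\;\text{history},\ y_t=b\,\bigr]\le B. \tag{1}
$$

Thus $B$ counts the prefixes kept to produce one whole next-symbol distribution. A rule that keeps at most $k$ prefixes per call has budget $k|\mathcal Y|$.

**Multipliers.** At any moment, the prefixes and finished strings held by a run represent disjoint sets of source strings. The **multiplier** $a(z)$ of a string $z$ is the weight of the set containing $z$, divided by the probability of that set. It is zero if no set contains $z$. Writing $a_t(z)$ for its value after call $t$, we have

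$$
\hat Z_t=\sum_{z\text{ covers }y_{\le t}}p(z)\,a_t(z). \tag{2}
$$

Every multiplier starts at one. While $z$ covers the target prefix, $a(z)$ changes only when a prefix $x$ of $z$ is submitted to a prune, which multiplies it by $\tilde w(x)/w(x)$.

The prune that receives $x$, if $x$ is reached, depends only on $x$ and the target. So at most $|z|$ prunes, fixed in advance, affect $a(z)$. When $f(z)=y$, it follows that $\mathbb E[a_T(z)]\le1$ under a conservative rule and that $a(z)$ is a martingale under an unbiased rule. For such $z$, let $C_t(z)$ be the set of its prefixes that the unpruned run submits in call $t$.

**Error measures.** Run a rule on a model-generated target $Y$. Put $U_t=\hat Z_t/Z(Y_{\le t})$ and $U=U_T$. We define

$$
\mathrm{Lost}=\mathbb E[(1-U)_+],\qquad \mathrm{Leak}=\mathbb E[U\log U],
$$

where the expectations are over both the target and the run.

For a deterministic rule, Lost is the average fraction of the mass that pruning discards. For an unbiased rule it equals $\frac12\mathbb E|U-1|$. We use Leak only for unbiased rules. It is the total surprisal bias of a guided run (§3.4).

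### 3.2 Weight-Proportional Pruning

We need only one property of SWOR. An unbiased online rule has **resolution** $M$ if every prune of call $t$ satisfies

$$
\mathbb E[\tilde w(x)\tilde w(x')\mid\text{history}]\le w(x)w(x')+\mathbb 1\{x=x'\}\,w(x)\,\frac{\hat Z_{t-1}}{M} \tag{3}
$$

for all submitted children $x,x'$. The simplest example is **threshold SWOR**, shown in Fig. 1.

```python
def threshold_swor(children, Z_prev, M, guide=None):
    tau = Z_prev / M
    kept = []
    for (x, w) in children:
        protected = guide is not None and is_prefix(x, guide)
        if protected or uniform(0, 1) < w / tau:
            kept.append((x, max(w, tau)))
    return kept
```

*Figure 1: Threshold SWOR. In call $t$, `Z_prev` is $\hat Z_{t-1}$. An ordinary run has no guide. Guided runs are introduced in §3.4.*

**Fixed-size SWOR** uses inclusion probabilities $\pi_x=\min(1,\lambda w(x))$, with $\lambda$ chosen so that they sum to $M$ (Fearnhead and Clifford, 2003; Snæbjarnarson et al., 2026b). It draws exactly $M$ survivors and divides each survivor's weight by $\pi_x$. If there are at most $M$ children, it keeps them all.

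**Proposition 3.1 (Rules of resolution $M$).** *Threshold SWOR halts almost surely, keeps at most $M$ prefixes per prune in expectation, and has resolution $M$. The following rules also have resolution $M$ whenever their calls halt almost surely:*

- *fixed-size SWOR with pairwise nonpositively correlated inclusions;*
- *$M$ multinomial draws from the children in proportion to weight, with duplicates merged.*

*Proof.* See App. B.1. ∎

Pivotal sampling provides a fixed-size draw with the required correlations (Deville and Tillé, 1998; Srinivasan, 2001). The systematic draw used by Snæbjarnarson et al. (2026b) can have positive correlations, so we cover it only as a rival (Tab. 1).

| Rule | Conservative | Unbiased | Resolution $M$ |
|---|---|---|---|
| Keep the heaviest prefixes, or a fixed share of the mass | yes | no | no |
| Sample one child per particle, then resample | yes | yes | not claimed |
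| SWOR with a systematic draw or an online twist | yes | yes | not claimed |
| Threshold SWOR | yes | yes | yes |
| Fixed-size SWOR with a pivotal draw | yes | yes | yes |
| Multinomial draws from all children | yes | yes | yes |

*Table 1: Any rule of finite budget in this table can be the rival in Theorem 3.4(I). The last three rows receive the guarantee.*

### 3.3 The Oracle Inequality

The proof has two steps. The first measures how much one surviving source string can inflate the estimate. For $z$ with $f(z)=y$, define $g_0(z)=1$ and

$$
g_s(z)=Z(y_{\le s})+\frac1M\sum_{t=1}^{s}g_{t-1}(z)\sum_{x\in C_t(z)}h_x(y_{\le s}). \tag{4}
$$

Informally, a prune in call $t$ adds weight at most $\hat Z_{t-1}/M$ to a surviving prefix $x$ of $z$. A fraction $h_x(y_{\le s})$ of that weight reaches position $s$.

**Lemma 3.2 (Inflation along one source string).** *Run a rule of resolution $M$ on $y=f(z)$. For every $s\le T$ and every $z'$ that covers $y_{\le s}$,*

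$$
\mathbb E[a_T(z)\,a_s(z')]\le1+\frac1M\sum_{t=1}^{s}g_{t-1}(z)\sum_{x\in C_t(z),\;x\preceq z'}\frac1{\vec p(x)}. \tag{5}
$$

*Consequently, $\mathbb E[a_T(z)\hat Z_s]\le g_s(z)$.*

*Proof.* See App. B.2. ∎

Now run the rival on $y$, and mark its multipliers and error measures with primes. In (4), replace the prefixes of one string by the rival's entire survivor set $L_t$. This defines $G_0=1$ and

$$
G_s=Z(y_{\le s})+\frac1M\sum_{t=1}^{s}G_{t-1}\sum_{x\in L_t}h_x(y_{\le s}). \tag{6}
$$

On a particular target, $G_T$ can be far larger than $Z(y)$. But each $h_x$ is a probability distribution over targets, and the rival chooses $L_t$ before seeing the rest of the target. So the total of $G_T$ over all targets is bounded by counting survivors.

**Lemma 3.3 (Counting the rival's survivors).** *Let the rival be an online rule with budget $B$. If $f(z)=y$ and $a'_T(z)>0$, then $g_T(z)\le G_T$. Moreover, on a model-generated target,*

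$$
\mathbb E\bigl[G_T/Z(Y)\bigr]\le(1+B/M)^T.
$$

*Proof.* See App. B.2. ∎

Together, the lemmas show that the source strings the rival keeps alive cause little inflation under weight-proportional sampling.

**Theorem 3.4 (Oracle inequality).** *Let $p$ and $f$ be arbitrary, and let the target be model-generated. Compare any rule of resolution $M$ with any conservative online rival of budget $B$. Put $R=(1+B/M)^T$.*

*(I) We always have*
$$\mathrm{Lost}\le\mathrm{Lost}'+\tfrac12\sqrt{R-1}.$$

*(II) If the rival is unbiased, then*
$$\mathrm{Leak}\le\mathrm{Leak}'+T\log(1+B/M).$$

*(III) If the rival is unbiased and $U'\le K$ almost surely, then*
$$\mathbb E[U^2]\le KR.$$

*Proof.* See App. B.3. ∎

For $\epsilon\le1$ and $M\ge TB/\epsilon^2$, part (I) gives $\mathrm{Lost}\le\mathrm{Lost}'+\epsilon$. In particular, if any conservative online rule achieves vanishing lost mass with a polynomial budget, then SWOR does so with polynomial $M$.

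The guarantee extends to all positions at once. The sequence $(U_t)$ is a martingale (App. B.4), so Doob's inequality gives $\Pr[\max_t|U_t-1|\ge\eta]\le2\,\mathrm{Lost}/\eta$.

### 3.4 Guided Beam Summing and Long Targets

A target is often obtained by applying $f$ to a known source string $z$, as when raw text is segmented into words. For an unbiased rule, the **run guided by $z$** is the run whose law has density $a_T(z)$ with respect to an ordinary run on $f(z)$.

This density is a product of one factor $\tilde w(x)/w(x)$ for each relevant prune, and each factor has conditional mean one. For SWOR, guiding therefore conditions each prune on keeping the submitted prefix of $z$. Fig. 1 implements this with one extra test.

A run estimates the surprisal at position $t$ by $-\log(\hat Z_t/\hat Z_{t-1})$. It falls below the true surprisal by

$$
\xi_t=\log(U_t/U_{t-1}).
$$

When the guide is drawn from $p$, we have $\sum_t\mathbb E[\xi_t]=\mathrm{Leak}$ (App. B.4). Theorem 3.4(II) thus bounds the excess bias per symbol by $B/M$.

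For letter-to-letter maps, threshold SWOR itself has budget $M$, because each child is live for only one next symbol. With budget $B/\epsilon$, it is then within $\epsilon$ nats per symbol of the best unbiased online rule with budget $B$.

A small total bias could in principle hide large errors that cancel. The next theorem excludes this. It also allows text that the model did not generate, provided the rival is exact. Let $\ell(\xi)=\min(\xi^2,|\xi|)$.

**Theorem 3.5 (Surprisal error at every length).** *Let $p$ and $f$ be arbitrary, and guide a rule of resolution $M$ by a random source string $X$.*

*(I) If $X\sim p$, then for every unbiased online rival of budget $B$,*
$$
\frac1T\sum_{t=1}^T\mathbb E[\ell(\xi_t)]\le3\,\frac{\mathrm{Leak}'}{T}+3\,\frac BM.
$$

*(II) If an exact online rule of budget $B$ exists, and $X\sim q$ for any $q$ with $\mathrm{KL}(q\,\|\,p)<\infty$, then*
$$
\frac1T\sum_{t=1}^T\mathbb E[\ell(\xi_t)]\le14\,\frac{\mathrm{KL}(q\,\|\,p)}{T}+5\,\frac BM.
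$$

*Proof.* See App. B.4. ∎

### 3.5 Optimality among Black-Box Algorithms

Against an exact rival, our bounds give per-symbol error $O(B/M)$. They also give constant relative error on the whole target once $M$ is of order $TB$. We now show that neither rate can be improved.

A **black-box algorithm** accesses the source only through queries. It may be adaptive, randomized and biased, and it need not be a beam. We even give it the source string $X$, and hence the whole target.

**Theorem 3.6 (Matching lower bound).** *There are absolute constants $c,C>0$ with the following property. For all integers $M\ge m\ge2$ and $T\ge1$, there are a one-state transducer and a finite family of sources over $8M+m$ symbols, each admitting an exact online rule of budget $2m$. Draw a source uniformly from the family, and draw $X$ from that source. Every black-box algorithm that makes at most $TM$ queries has surprisal errors $\xi_t$ and a final estimate $\hat Z_T$ satisfying*

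$$
\frac1T\sum_{t=1}^T\mathbb E[\ell(\xi_t)]\ge c\,\frac mM,
\qquad
\Pr\Bigl[\bigl|\log\bigl(\hat Z_T/Z(Y)\bigr)\bigr|\le\tfrac12\Bigr]\le C\sqrt{\frac{M}{Tm}}.
$$

*Proof.* See App. C. ∎

On this family, fixed-size SWOR of resolution $M$ makes at most $2TM$ queries. The upper and lower bounds therefore agree up to constants.

Three examples explain the remaining hypotheses.

**The target distribution matters.** Let the source emit `ab` with probability $1-\gamma$ and `cd` with probability $\gamma$. Let $f$ identify `a` with `c`. The unpruned run is exact with budget two. On the rare target, threshold SWOR returns zero with probability at least $1-M\gamma$.

**The rival must be online.** Let the source emit $k$ fair bits that $f$ replaces by blanks, followed by a visible copy of those bits. A rule that reads the whole target needs one prefix. An online rule of budget $B$ keeps the right prefix through call $k$ with probability at most $B2^{-k}$.

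**The length-free bound needs the guide.** On the family of Theorem 3.6, the first prune of each threshold SWOR call has inclusion probabilities at most $1/8$, with sum at most $M$. It empties the pool with probability at least $e^{-2M}$. For fixed $M$, an unguided run therefore returns zero with probability tending to one as $T$ grows.

### 3.6 Relation to Prior Work

Earlier analyses of particle methods bound the error by a property of the model. Cérou et al. (2011) obtain linear growth of the relative variance under mixing conditions. Time-uniform bounds use strong mixing (Karjalainen et al., 2023) or ergodic properties of the filter (van Handel, 2009). For language models, Golowich et al. (2026) and Zhu and Lu (2026) assume a sufficiently accurate value function. Chatterjee and Diaconis (2018) treat arbitrary distributions for a single importance-sampling step. We know of no earlier result that compares a particle method with every online pruning rule on an arbitrary model.

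Several of our tools are established. The guided run is a form of conditional SMC (Andrieu et al., 2010), which Whiteley et al. (2010) adapted to without-replacement filters. Grosse et al. (2015) and Zhao et al. (2024) use a true latent sample to bound a log marginal probability from above. Lemma 3.2 is a size-biasing argument (Lyons et al., 1995). It extends to beam summing the expansions that Cérou et al. (2011) and Andrieu et al. (2018) give for multinomial resampling.

The new step is Lemma 3.3, which bounds that expansion through the survivors of a different algorithm. The mixture (6) resembles those used to track a switching expert (Herbster and Warmuth, 1998). Comparison with a rival that has fewer resources follows Sleator and Tarjan (1985). Sharan et al. (2018) also avoid mixing assumptions by averaging over model-generated sequences, in their study of short-context prediction.

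## 4 Guarantees without Mixing

Each application constructs a rival. The rival appears only in the proof, and the beam needs no knowledge of the structure that the rival uses.

### 4.1 Low-Rank Sources

**Corollary 4.1.** *Suppose every unpruned call has at most $D$ nonempty prunes. Suppose also that, in each prune, the vectors $(h_x(y))_{y\in\mathcal Y^T}$ of the submitted children span a space of dimension at most $r$. Then an exact online rule of budget $B=rD|\mathcal Y|$ exists.*

*Hence every rule of resolution $M$ satisfies*
$$
\mathbb E[(U-1)^2]\le(1+B/M)^T-1
$$
*on model-generated targets. Guided by $X\sim p$, it satisfies $\frac1T\sum_t\mathbb E[\ell(\xi_t)]\le3B/M$ for every $T$.*

*Proof.* See App. D.1. ∎

For example, let $f$ be letter-to-letter, and let the Hankel matrix $(p(xz))_{x,z}$ have rank at most $r$. This covers every source given by an $r$-state weighted automaton. The children in a prune share one image, so their vectors $\vec p(x)h_x$ are a common linear function of their Hankel rows. The corollary applies with $D=1$. The automaton may have absorbing states, zero transitions, and arbitrarily small probabilities.

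### 4.2 Stationary Sources

Let $f$ be letter-to-letter, and let all source strings have length $T$. For $k\ge1$, the **context** $\sigma(x)$ of a prefix consists of its entire image and its last $\min(k,|x|)$ source symbols. Define

$$
\delta_k=\frac1T\sum_{t=1}^T I\bigl(X_t;X_{<t}\mid\sigma(X_{<t})\bigr).
$$

This is the extra log loss per symbol incurred by remembering only the images of source symbols more than $k$ positions back.

**Corollary 4.2.** *In this setting, every rule of resolution $M$ satisfies*
$$
\frac{\mathrm{Leak}}T\le\min_{k\ge1}\Bigl(\delta_k+\frac{|\mathcal X|^k}{M}\Bigr).
$$
*If the source emits the first $T$ symbols of any fixed stationary process, then the run guided by $X\sim p$ satisfies*
$$
\lim_{M\to\infty}\;\sup_{T\ge1}\;\frac1T\sum_{t=1}^T\mathbb E[\ell(\xi_t)]=0.
$$

*Proof.* See App. D.2. ∎

The process need not be ergodic, have finite memory, or have full support.

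## 5 Conclusion

On model-generated targets, weight-proportional sampling competes with every conservative online pruning rule, for every source and transducer. Matching a rival on the probability of the whole target costs a factor of order $T$ in particles. Matching an unbiased rival on per-symbol surprisal bias, with the source string as a guide, costs a factor independent of $T$. Both costs are optimal up to constants for black-box algorithms.

A superpolynomial improvement in beam width must therefore come from outside this setting. It could come from reading ahead in the target, from weights that exceed their true values in expectation, or from adapting to targets the model would rarely generate. We have not bounded the error of the systematic draw, and our guarantee for other text distributions requires an exact rival.

## A Notation Glossary

| Notation | Meaning |
|---|---|
| $p,\ \vec p$ | Source string and prefix probabilities |
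| $Z(u),\ h_x(u)$ | Probability of covering $u$, unconditionally and given the source prefix $x$ |
| $\hat Z_t,\ U_t$ | Estimate after call $t$, and its ratio to the true value |
| $a_t(z)$ | Multiplier of the source string $z$ after call $t$ |
| $C_t(z)$ | Prefixes of $z$ submitted in call $t$ of the unpruned run |
| $L_t,\ B$ | The rival's survivors in call $t$, and its budget |
| $M,\ R$ | Resolution, and $(1+B/M)^T$ |
| $g_s(z),\ G_s$ | The recursions (4) and (6) |
| $\xi_t,\ \ell$ | Surprisal error, and the loss $\min(\xi^2,\lvert\xi\rvert)$ |

## B Proofs for the Oracle Inequality

### B.1 Proof of Proposition 3.1

Condition on the first $t-1$ calls, and put $\tau=\hat Z_{t-1}/M$. If $\tau=0$, the pool is empty. Otherwise the starting pool is finite and has total weight at most $\hat Z_{t-1}$.

*Threshold SWOR.* A child of weight $w$ receives weight $\max(w,\tau)$ with probability $\min(1,w/\tau)$. Its new weight has mean $w$ and second moment $w\max(w,\tau)\le w^2+w\tau$. Distinct children are treated independently, which gives (3).

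Every survivor has weight at least $\tau$. The expected number of survivors of the $i$th prune is therefore at most

$$
\frac1\tau\sum_{x\text{ in the starting pool}}w(x)\,\Pr\bigl[\,|X|\ge|x|+i\mid x\preceq X\,\bigr].
$$

This is at most $M$. It also tends to zero as $i\to\infty$, because source strings are finite. So the call halts almost surely.

*The other two rules.* Both preserve the total weight at every prune, and extension never increases it. The total weight $W$ of the submitted children is thus at most $\hat Z_{t-1}$.

For fixed-size SWOR, the equation $\sum_x\min(1,\lambda w(x))=M$ gives $1/\lambda\le W/M\le\tau$. The second moment of $\tilde w(x)$ is $w(x)\max(w(x),1/\lambda)$, which gives (3) for $x=x'$. Nonpositive correlation gives (3) for $x\ne x'$.

For multinomial draws, each draw carries weight $W/M$. The rule is unbiased, and

$$
\mathbb E[\tilde w(x)\tilde w(x')]=(1-1/M)\,w(x)w(x')+\mathbb 1\{x=x'\}\,w(x)\,W/M.
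$$

This also gives (3). ∎

### B.2 Proofs of the Two Lemmas

**Proof of Lemma 3.2.** We prove both claims by induction on $s$. For $s=0$, both follow from $\mathbb E[a_T(z)]=1$.

Let $s\ge1$. We follow the product $a(z)a(z')$, which starts at one, through the finitely many prunes of calls $1,\dots,s$ that can affect it. There are three cases.

1. Only one of the strings has a prefix submitted. By unbiasedness, the conditional mean of the product is unchanged.
2. The strings have different prefixes submitted. By (3), the conditional mean does not increase.
3. A common prefix $x\in C_t(z)$ is submitted in call $t$. Both multipliers equal $w(x)/\vec p(x)$. By (3), the conditional mean increases by at most $a(z)\hat Z_{t-1}/(M\vec p(x))$.

In the third case, $\hat Z_{t-1}$ is already determined and $a(z)$ is a martingale. The induction hypothesis therefore gives

$$
\mathbb E[a(z)\hat Z_{t-1}]=\mathbb E[a_T(z)\hat Z_{t-1}]\le g_{t-1}(z).
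$$

Adding the increases bounds $\mathbb E[a_s(z)a_s(z')]$ by the right side of (5). The martingale property lets us replace $a_s(z)$ by $a_T(z)$, which proves (5).

Now multiply (5) by $p(z')$ and sum over all $z'$ covering $y_{\le s}$. By (2), the left side becomes $\mathbb E[a_T(z)\hat Z_s]$. On the right we use

$$
\sum_{z'\succeq x,\ z'\text{ covers }y_{\le s}}\frac{p(z')}{\vec p(x)}=h_x(y_{\le s}),
$$

and the sum becomes exactly $g_s(z)$. ∎

**Proof of Lemma 3.3.** If $a'_T(z)>0$, then every submitted prefix of $z$ survived, so $C_t(z)\subseteq L_t$ for all $t$. All terms in (4) and (6) are nonnegative. Induction on $s$ gives $g_s(z)\le G_s$.

For the second claim, let $\mathbb E_u$ denote expectation over the rival's first $|u|$ calls on the target prefix $u$. This is well defined because the rival is online. Put

$$
\gamma_s=\sum_{u\in\mathcal Y^s}\mathbb E_u[G_s].
$$

If $Z(u)=0$, then $h_x(u)=0$ for every $x$, so $u$ contributes nothing. Thus $\gamma_T=\mathbb E[G_T/Z(Y)]$.

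Consider the $t$th term of (6). The joint law of $G_{t-1}$ and $L_t$ depends only on $v=u_{\le t}$. Summing $h_x(u)$ over the extensions $u\in\mathcal Y^s$ of $v$ gives $h_x(v)\le1$. Hence

$$
\sum_{u\in\mathcal Y^s}\mathbb E_u\Bigl[G_{t-1}\sum_{x\in L_t}h_x(u)\Bigr]
\le\sum_{v\in\mathcal Y^t}\mathbb E_v\bigl[G_{t-1}\,|L_t|\bigr]
\le B\,\gamma_{t-1}.
$$

The last step conditions on the first $t-1$ calls and applies (1). Since $\sum_{u\in\mathcal Y^s}Z(u)=1$, we obtain

$$
\gamma_s\le1+\frac BM\sum_{t=1}^s\gamma_{t-1},\qquad\gamma_0=1.
$$

Induction gives $\gamma_s\le(1+B/M)^s$. ∎

### B.3 Proof of Theorem 3.4

Put $\Gamma=G_T/Z(Y)$. Then $\Gamma\ge1$, and $\mathbb E[\Gamma]\le R$ by Lemma 3.3.

Fix a target $y$, and write $\mathbb E_y$ for expectation given $Y=y$. For $z$ with $f(z)=y$, set

$$
\rho(z)=p(z)/Z(y),\qquad\bar g(z)=g_T(z)/Z(y)\ge1.
$$

By (2), $U=\sum_z\rho(z)a_T(z)$ and $U'=\sum_z\rho(z)a'_T(z)$. The two lemmas give

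$$
\mathbb E_y[a_T(z)\,U]\le\bar g(z),\qquad\text{and}\qquad\bar g(z)\le\Gamma\ \text{ whenever }a'_T(z)>0. \tag{7}
$$

**(I)** We isolate the part of the mass that the rival recovers. Define

$$
\theta(z)=\mathbb E_y\Bigl[\frac{a'_T(z)}{\max(1,U')}\Bigr],\qquad V=\sum_z\rho(z)\,\theta(z)\,a_T(z).
$$

The rival is conservative, so $0\le\theta(z)\le1$ and $V\le U$. Since $\mathbb E_y[a_T(z)]=1$, the mean of $V$ is

$$
v=\sum_z\rho(z)\theta(z)=\mathbb E_y[\min(1,U')].
$$

Inequality (5), with $s=T$, bounds the covariance of $a_T(z)$ and $a_T(z')$ by a nonnegative quantity. Its average over $z'\sim\rho$ is $\bar g(z)-1$. Using $\theta(z')\le1$ and then (7), we get

$$
\operatorname{Var}_y(V)\le\sum_z\rho(z)\theta(z)\bigl(\bar g(z)-1\bigr)
\le\mathbb E_y\Bigl[\frac{U'}{\max(1,U')}\,(\Gamma-1)\Bigr]
\le\mathbb E_y[\Gamma-1].
$$

Also $\mathbb E_y[(v-V)_+]=\frac12\mathbb E_y|V-v|\le\frac12\sqrt{\operatorname{Var}_y(V)}$. Therefore

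$$
\mathbb E_y[(1-U)_+]\le(1-v)+\mathbb E_y[(v-V)_+]
\le\mathbb E_y[(1-U')_+]+\tfrac12\sqrt{\mathbb E_y[\Gamma-1]}.
$$

Averaging over $y$ and using concavity of the square root proves (I).

**(II)** Each $a_T(z)$ is a probability density with respect to the law of the run. Jensen's inequality under that density, together with (7), gives

$$
\mathbb E_y[U\log U]=\sum_z\rho(z)\,\mathbb E_y[a_T(z)\log U]\le\sum_z\rho(z)\log\bar g(z).
$$

The interchange is valid because $U\log U\ge-1/e$, so Tonelli's theorem applies separately to the positive and negative parts.

The rival is unbiased, so $\mathbb E_y[a'_T(z)]=1$. Inserting this factor and applying (7) gives

$$
\sum_z\rho(z)\log\bar g(z)=\mathbb E_y\Bigl[\sum_z\rho(z)\,a'_T(z)\log\bar g(z)\Bigr]\le\mathbb E_y[U'\log\Gamma].
$$

We may assume $\mathrm{Leak}'<\infty$. Average over $y$, and apply Jensen's inequality under the density $U'$:

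$$
\mathrm{Leak}\le\mathbb E[U'\log U']+\mathbb E\Bigl[U'\log\frac{\Gamma}{U'}\Bigr]\le\mathrm{Leak}'+\log\mathbb E[\Gamma]\le\mathrm{Leak}'+\log R.
$$

**(III)** The same two steps without the logarithm give

$$
\mathbb E_y[U^2]\le\sum_z\rho(z)\,\bar g(z)\le\mathbb E_y[U'\Gamma]\le K\,\mathbb E_y[\Gamma].
$$

Averaging over $y$ completes the proof. ∎

### B.4 Proof of Theorem 3.5

Let $\mathcal F_t$ be generated by $Y_{\le t}$ and the first $t$ calls. In an ordinary run of an unbiased online rule, put $u=Y_{<t}$. By (2),

$$
\mathbb E[U_t\mid\mathcal F_{t-1}]
=\sum_{b:\,Z(ub)>0}\frac{Z(ub)}{Z(u)}\cdot\frac1{Z(ub)}\sum_{z\text{ covers }ub}p(z)\,a_{t-1}(z)
=U_{t-1}.
$$

So $(U_t)$ is a martingale.

Write $\mathbb E^{\mathrm g}$ for expectation under the run guided by $X\sim p$. Summing the density $a_T(z)$ against $p(z)$ shows that the guided law of the target and the run has density $U$ with respect to their ordinary law. On $\mathcal F_t$ the density is therefore $U_t$. In particular, every $U_t$ is almost surely positive in a guided run, and

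$$
\mathbb E^{\mathrm g}[e^{-\xi_t}\mid\mathcal F_{t-1}]=\Pr[U_t>0\mid\mathcal F_{t-1}]\le1,
\qquad
\sum_{t}\mathbb E^{\mathrm g}[\xi_t]=\mathbb E^{\mathrm g}[\log U]=\mathrm{Leak}. \tag{8}
$$

The first relation makes the negative part of each $\xi_t$ integrable, so the sum is well defined.

**(I)** For every real $\xi$, we have $\ell(\xi)\le3(\xi+e^{-\xi}-1)$. By (8), $\sum_t\mathbb E^{\mathrm g}[\ell(\xi_t)]\le3\,\mathrm{Leak}$. Theorem 3.4(II) gives the claim.

**(II)** Let $S=\prod_t(1+e^{-\xi_t})/2$. By (8), $\mathbb E^{\mathrm g}[S]\le1$. By Theorem 3.4(III) with $K=1$, $\mathbb E^{\mathrm g}[U]=\mathbb E[U^2]\le R$.

Put $\Phi=\sum_t\log\cosh(\xi_t/2)$, so that $e^\Phi=SU^{1/2}$. Hölder's inequality gives

$$
\mathbb E^{\mathrm g}[e^{2\Phi/3}]=\mathbb E^{\mathrm g}[S^{2/3}U^{1/3}]\le R^{1/3}.
$$

Drawing the guide from $q$ leaves the conditional law of the run given $X$ unchanged. The two joint laws thus have divergence $\mathrm{KL}(q\,\|\,p)$. The Donsker–Varadhan inequality, $\mathbb E_Q[F]\le\mathrm{KL}(Q\,\|\,P)+\log\mathbb E_P[e^F]$, now gives

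$$
\mathbb E_{X\sim q}[\Phi]\le\tfrac32\,\mathrm{KL}(q\,\|\,p)+\tfrac12\log R.
$$

The claim follows from $\ell(\xi)\le9\log\cosh(\xi/2)$ and $\log R\le TB/M$. ∎

## C The Hidden-Table Worst Case

This appendix proves Theorem 3.6.

**The family.** The source alphabet has $8M$ *tags* and $m$ *labels*. The transducer deletes tags and copies labels. A source is specified by $T$ tables $\phi_1,\dots,\phi_T$, each mapping tags to labels. In round $t$, it emits a uniform tag $j$ and then the label $\phi_t(j)$. It stops after $T$ rounds.

Its next-symbol distribution depends only on the length and last symbol of the prefix, so a query reveals at most one table entry. If $N_t$ counts the tags that $\phi_t$ maps to $Y_t$, then

$$
Z(Y_{\le t})/Z(Y_{<t})=N_t/(8M).
$$

**An exact rival.** In call $t$, the rival chooses uniformly among the tags with label $y_t$ and gives the chosen child their combined weight. It then keeps that child's only extension. Later rounds are independent of the choice, so this rule is exact. It keeps two prefixes for each possible label, so it has budget $2m$.

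**What the algorithm leaves unread.** A uniform member of the family has independent uniform table entries. The string $X$ reveals one entry of each table. Given $X$, the counts $N_t$ are independent with law $1+\mathrm{Bin}(8M-1,1/m)$.

Put $\nu=8M/m\ge8$. Each $N_t$ has mean at most $2\nu$ and variance at most $\nu$. Chebyshev's inequality gives

$$
\Pr\Bigl[\sum_tN_t>3T\nu\Bigr]\le\frac1{T\nu}\le\frac1{8T}.
$$

The *transcript* consists of $X$, the algorithm's randomness, and the entries it has read. Call a table *good* if at least $4M$ of its entries are unread and at most $12\nu$ of its revealed entries equal $Y_t$.

At least $T/2$ tables receive at most $2M$ queries. If $\sum_tN_t\le3T\nu$, then at most $T/4$ tables have $N_t>12\nu$. So at least $T/4$ tables are good, with probability at least $1-1/(8T)$.

**The uncertainty in a good table.** Condition on the transcript. The unread entries remain independent and uniform, so the $N_t$ are independent shifted binomials. For a good table, $N_t$ has mean at most $13\nu$ and variance $s^2\ge\nu/4\ge1$. Its fourth central moment is at most $3s^4+s^2\le4s^4$.

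Let $N'_t$ be a conditionally independent copy. Then

$$
\mathbb E[(N_t-N'_t)^2]=2s^2,\qquad\mathbb E[(N_t-N'_t)^4]\le14s^4.
$$

The Paley–Zygmund inequality gives $\Pr[|N_t-N'_t|\ge s]\ge1/14$. Markov's inequality gives $\Pr[\max(N_t,N'_t)>728\nu]\le1/28$. With probability at least $1/28$, therefore,

$$
|\log N_t-\log N'_t|\ge\frac{|N_t-N'_t|}{\max(N_t,N'_t)}\ge\frac1{1456\sqrt\nu}.
$$

For an absolute constant $c_0>0$, it follows that

$$
\mathbb E\bigl[\min\{1,(\log N_t-\log N'_t)^2\}\bigr]\ge c_0/\nu. \tag{9}
$$

**Per-symbol error.** For real $A,A',a$, we have

$$
\min\{1,(A-A')^2\}\le2\min\{1,(A-a)^2\}+2\min\{1,(A'-a)^2\}.
$$

The algorithm's estimates are fixed by the transcript, and $\ell(\xi)\ge\min(1,\xi^2)$. By (9), every good table has conditional expected loss at least $c_0/(4\nu)$. Summing over good tables and averaging over transcripts proves the first bound.

**Whole-target error.** We use the following inequality of Esseen (1968). There is an absolute constant $C_0$ such that, for independent real random variables $A_t$ with independent copies $A'_t$ and any interval $J$ of length one,

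$$
\Pr\Bigl[\sum_tA_t\in J\Bigr]\le C_0\Bigl(\sum_t\mathbb E\bigl[\min\{1,(A_t-A'_t)^2\}\bigr]\Bigr)^{-1/2}.
$$

Apply it conditionally on the transcript, with $A_t=\log N_t$. By (9), the probability that $\log\hat Z_T$ is within $1/2$ of $\log Z(Y)$ is at most

$$
C_0\sqrt{\frac{4\nu}{c_0T}}+\frac1{8T}\le C\sqrt{\frac M{Tm}}.
$$

This proves the second bound. ∎

## D Constructing the Rivals

### D.1 Proof of Corollary 4.1

The rival uses balanced sampling, in the manner of Deville and Tillé (2004). Given submitted weights $w$, consider the set

$$
\Bigl\{\tilde w\ge0:\ \sum_x\tilde w(x)h_x(y)=\sum_xw(x)h_x(y)\ \text{ for all }y\in\mathcal Y^T\Bigr\}.
$$

Summing the constraints over $y$ fixes the total weight, so this set is a polytope. The constraints have rank at most $r$, so every vertex has at most $r$ nonzero coordinates.

Write $w$ as a convex combination of vertices, and draw a vertex according to its coefficients. This rule is online and unbiased. It keeps at most $rD$ prefixes per call, so it has budget $rD|\mathcal Y|$.

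On a run with target $y$, every prune preserves $\sum_{z:f(z)=y}p(z)a(z)$. This sum starts at $Z(y)$ and ends at $\hat Z_T$, so the rule is exact. Its leak is zero. Theorems 3.4(III) and 3.5(I) give the two bounds. ∎

### D.2 Proof of Corollary 4.2

The rival uses stratified sampling, as in Chen (1992). It groups the children by context. From each group $\sigma$, it draws one representative $x_\sigma$ in proportion to weight and gives it the group's total weight $W(\sigma)$. This rule is online and unbiased. The last source symbol determines $y_t$, so the budget is at most $|\mathcal X|^k$.

We show that $\mathrm{Leak}'\le T\delta_k$. The context $\sigma(xc)$ is determined by $\sigma(x)$ and $c$. For a context $\sigma$ of length $t-1$, define

$$
\mu(c\mid\sigma)=\Pr[X_t=c\mid\sigma(X_{<t})=\sigma].
$$

Let $\mu(\sigma)$ be the probability that the Markov chain with these transitions reaches $\sigma$. Set

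$$
D_t=\sum_{\sigma\text{ of length }t}\mathbb E\Bigl[W(\sigma)\log\frac{W(\sigma)}{\mu(\sigma)}\Bigr],\qquad D_0=0.
$$

Each expectation is over the run on the target prefix recorded in $\sigma$.

For a context $\sigma'$, summing over the pairs $(\sigma,c)$ that lead to it gives

$$
W(\sigma')=\sum W(\sigma)\,\vec p(c\mid x_\sigma),\qquad\mu(\sigma')=\sum\mu(\sigma)\,\mu(c\mid\sigma),
$$

where $\vec p(c\mid x)=\vec p(xc)/\vec p(x)$. The log-sum inequality yields

$$
D_t\le D_{t-1}+\sum_{\sigma\text{ of length }t-1}\mathbb E\Bigl[W(\sigma)\,\mathrm{KL}\bigl(\vec p(\cdot\mid x_\sigma)\,\big\|\,\mu(\cdot\mid\sigma)\bigr)\Bigr].
$$

By unbiasedness, each prefix $x$ has expected weight $\vec p(x)$. The last sum is therefore

$$
\sum_{|x|=t-1}\vec p(x)\,\mathrm{KL}\bigl(\vec p(\cdot\mid x)\,\big\|\,\mu(\cdot\mid\sigma(x))\bigr)=I\bigl(X_t;X_{<t}\mid\sigma(X_{<t})\bigr).
$$

Hence $D_T\le T\delta_k$.

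Let $\mu_{\mathcal Y}(y)$ be the sum of $\mu(\sigma)$ over the final contexts with image $y$. One more application of the log-sum inequality gives

$$
D_T\ge\sum_y\mathbb E_y\Bigl[\hat Z'_T\log\frac{\hat Z'_T}{\mu_{\mathcal Y}(y)}\Bigr]
=\mathrm{Leak}'+\sum_yZ(y)\log\frac{Z(y)}{\mu_{\mathcal Y}(y)}\ge\mathrm{Leak}'.
$$

Theorem 3.4(II) now proves the first claim.

For a stationary process, let $H_k=H(X_{k+1}\mid X_{\le k})$. This sequence decreases to a limit $H_\infty$. The $t$th term of $\delta_k$ is zero for $t\le k+1$. For larger $t$, it equals

$$
H\bigl(X_t\mid\sigma(X_{<t})\bigr)-H(X_t\mid X_{<t})\le H_k-H_\infty.
$$

By Theorem 3.5(I), for every $T$ and $k$,

$$
\frac1T\sum_t\mathbb E[\ell(\xi_t)]\le3(H_k-H_\infty)+3\,\frac{|\mathcal X|^k}{M}.
$$

The right side does not depend on $T$. Letting $M\to\infty$ and then $k\to\infty$ proves the second claim. ∎
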